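# OPTIMAL RATES OF TREE BASED SIMULATION FOR SIGNED SELF-ADJOINT FEYNMAN–KAC MODELS

Claude

*Autonomous unpublished manuscript*

We determine how accurately the leading eigenvalue $\lambda$ of a Feynman–Kac operator with signed weights can be estimated from $T$ simulated transitions, arranged in an arbitrary adaptive genealogy. The weights are bounded, and their absolute values generate a uniformly bounded semigroup. The operator is self-adjoint with respect to an initial law that can be sampled. The rest of its spectrum lies in $[0,r]$, and the eigenvalue $\lambda\ge\lambda_0>r$ has at least a fixed small overlap with the initial condition. The minimax error is then $T^{-\min(\omega,1/2)+o(1)}$, where $\omega$ is the harmonic measure of the unit circle, seen from $\lambda_0$, in the disc slit along $[0,r]$.

In this class the sign problem therefore has a sharp threshold, given by an explicit algebraic curve. Above it, a branching particle method attains the Monte Carlo rate $T^{-1/2}$ without annihilating particles. Below it, no scheme of this kind does. Without self-adjointness, the same normalizing constants only allow the rate $T^{-\omega/2+o(1)}$.

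**0. Introduction.** Consider a particle that moves by Markov transitions and collects a multiplicative weight at each step. Positive weights describe absorption and multiplication. Interacting particle models estimate the growth rate of the mean weight by discarding light trajectories and duplicating heavy ones [8]. In the ground state problem for fermions, and in the computation of excited states and relaxation rates, the weights have signs. Selection can only follow their absolute values. The two signs soon become almost equally frequent, and the signal is the exponentially small difference between two large populations. This is the sign problem.

Its cost is usually assessed as follows. Let $\tau$ be the time step, and normalize the absolute weights to have growth factor one. Write the leading eigenvalue of the signed model as $\lambda=e^{-\tau\Delta}$, and suppose that the rest of the spectrum lies below $r=e^{-\tau(\Delta+g)}$. After $n$ steps, the bias is of order $e^{-n\tau g}$. The relative noise is about $e^{n\tau\Delta}/\sqrt T$, where $T$ is the number of simulated transitions. An accuracy $\varepsilon$ thus costs about $\varepsilon^{-2-2\Delta/g}$ transitions. On this account, which is that of transient and released-node estimates [4], any sign problem destroys the Monte Carlo exponent $2$.

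Several improvements are known. Lanczos-type methods combine different horizons [3, 19]. Two-level averaging, in the manner of Lüscher and Weisz [15], halves the growth rate of the noise, and the same balance then gives $\varepsilon^{-2-\Delta/g}$. Annihilation of walkers of opposite signs [2] works once the population is dense enough for walkers to meet, which depends on the size of the state space. Particle estimation of excited states is also the subject of the recent preprint [10]. The hardness theorem of Troyer and Wiese [18] concerns the dependence on the size of the system. To our knowledge, the best possible dependence on the accuracy has not been determined.

We determine it for all schemes that sample the initial law and simulate transitions from states already generated. Suppose that the weights are bounded, the absolute model is stable, and the overlap is bounded below by a small constant. If the operator is nonnegative and self-adjoint with respect to the initial law, the optimal cost is

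$$\varepsilon^{-\max(2,\,1/\omega)+o(1)},\qquad\text{where}\quad \omega\longrightarrow\frac2\pi\arccos\frac{\Delta}{\Delta+g}\quad\text{as }\tau\to0$$

(Theorem 1.4). For small time steps, the Monte Carlo rate can be attained if $g>(\sqrt2-1)\Delta$, with constants that do not depend on the state space. It cannot be attained uniformly if $g<(\sqrt2-1)\Delta$. Without self-adjointness the optimal cost is $\varepsilon^{-2/\omega+o(1)}$, and there is no threshold (Theorem 1.5). For a fixed self-adjoint model, it is enough that the essential spectrum meets the threshold condition, and the spectrum need not be known (Theorem 1.6).

Our starting point is the forest expansion of Del Moral, Patras and Rubenthaler [9]. It sorts products of particle measures by the coalescences of their ancestral lines. Its Wick formula shows that a product of two centered $N$-particle averages has size $1/N$ instead of $1/\sqrt N$. We rewrite the eigenvalue problem as a sum of such products. Self-adjointness turns one long trajectory into two short ones that coalesce at a root, and a telescoping expansion removes the leading eigenfunction from both factors. The lower bound expands the likelihood of a Gaussian model over the coalescence points of an arbitrary adaptive forest.

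Several ingredients are borrowed:

- multiplying conditionally independent averages [15];
- telescoping with unequal or randomized effort [11, 16];
- harmonic measure as the exponent of stable analytic continuation (see [17]);
- matching moments by duality [14], which is applied to spectra and random walks in [12].

The threshold is analogous to the one that occurs in estimating quadratic functionals of a density [1].

The article has five parts. Section 1 describes the models and states the results. Section 2 contains two lemmas on polynomials. The particle estimates are constructed in Section 3, and the lower bounds are proved in Section 4. The last section collects some consequences.

*Notation.* We write $\mu(f)=\int f\,d\mu$, so that $\mu(x^k)$ is the $k$th moment of a measure on the line, with $0^0=1$. The open unit disc is $\mathbb D$. For a polynomial $p$, $|p|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative and bounds $|p|$ on $\overline{\mathbb D}$. The total variation distance is the largest difference between the probabilities of an event. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the statement at hand.

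**1. Signed Feynman–Kac models.**

1.1. *Definitions.* A model consists of a measurable space $E$, a law $\eta_0$ on $E$ and a Markov kernel from $E$ to $\mathbb R\times E$. A call to this kernel at $x$ returns a weight $G$ and a new state $X'$. We set

$$Q(f)(x)=\mathbb E_x[G\,f(X')],\qquad Q_+(f)(x)=\mathbb E_x[\,|G|\,f(X')].$$

Successive calls from $X_0\sim\eta_0$ define the signed Feynman–Kac measures

$$\gamma_n(f)=\mathbb E[f(X_n)\,G_1\cdots G_n]=\eta_0(Q^nf).$$

We use two conditions, in which $\kappa\ge1$.

(A) $|G|\le\kappa$, and $Q_+^n(1)(x)\le\kappa$ for all $n\ge0$ and $x\in E$.

(B) $Q$ induces a self-adjoint operator on $\mathbb L_2(\eta_0)$, with spectrum in $[0,1]$.

Condition (A) says that the absolute model is stable, and that the weights have been divided by its growth factor or by an upper bound for it. Condition (B) is the natural one for imaginary time propagators. Its nonnegativity requirement can be arranged by grouping the steps in pairs.

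Under (B), let $\nu_f$ be the spectral measure of a function $f$, and put $\nu=\nu_1$. Then

$$\gamma_n(1)=\nu(x^n)\qquad(n\ge0).\tag{1.1}$$

DEFINITION 1.1. Fix $0<r<\lambda_0<1$, $w_0>0$ and $\kappa\ge1$.

The class $\mathcal S$ consists of the models on $E=\mathbb R$ that satisfy (A) and (B), and whose spectrum is contained in $[0,r]\cup\{\lambda\}$ for some $\lambda\in[\lambda_0,1]$ with $\nu(\{\lambda\})\ge w_0$.

The larger class $\mathcal N$ consists of the models on $\mathbb R$ that satisfy (A), and for which (1.1) holds with some probability $\nu$ on $[0,r]\cup\{\lambda\}$, where again $\lambda\in[\lambda_0,1]$ and $\nu(\{\lambda\})\ge w_0$.

No regularity is imposed, so $\mathbb R$ stands for any standard Borel space. In both classes $\lambda=\lim_n\gamma_{n+1}(1)/\gamma_n(1)$. For a model in $\mathcal S$, let $\Pi$ be the spectral projection at $\lambda$. The normalized flow then has the limit

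$$\eta_\infty(\varphi):=\lim_{n\to\infty}\frac{\gamma_n(\varphi)}{\gamma_n(1)}=\frac{\eta_0(\Pi\varphi)}{\eta_0(\Pi1)}.$$

1.2. *Tree based schemes.*

DEFINITION 1.2. A *scheme* grows a forest one vertex at a time. At each step it either plants a root with a fresh state of law $\eta_0$, or chooses an existing vertex and gives it a child by a fresh call at the state of that vertex. Its choices, its stopping time and its output may depend on all the states and weights generated so far, and on independent randomization. Its *cost* is the number of vertices.

This definition includes the mean-field models of [8, 9], splitting and backtracking. It also includes any rule that compares the positions of walkers in order to reweight or annihilate them. Only simulations are counted.

DEFINITION 1.3. For a class $\mathcal C$ and an integer $T$, let $\varepsilon_T(\mathcal C)$ be the infimum of the numbers $\varepsilon$ with the following property. There is a scheme which, on every model of $\mathcal C$, has expected cost at most $T$ and returns $\hat\lambda$ with $\mathbb P(|\hat\lambda-\lambda|\le\varepsilon)\ge9/10$.

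1.3. *Rates of convergence.* For $r\le\lambda\le1$ we set

$$\omega_r(\lambda)=\frac{F(\lambda)}{F(1)},\qquad F(z)=\int_r^z\frac{dx}{\sqrt{x(x-r)(1-rx)}}.\tag{1.2}$$

We check in Section 2.1 that this is the harmonic measure of the unit circle in $\mathbb D\setminus[0,r]$, and that it equals $1/2$ at

$$\lambda_c(r)=\sqrt r\;\frac{\sqrt r+\sqrt{1+r}}{1+\sqrt{1+r}}.\tag{1.3}$$

THEOREM 1.4. *Let $0<r<\lambda_0<1$, $\kappa\ge1$ and $0<w_0\le1/7$, and put $\omega=\omega_r(\lambda_0)$.*

(i) *If $\lambda_0>\lambda_c(r)$, then $cT^{-1/2}\le\varepsilon_T(\mathcal S)\le CT^{-1/2}$ for all large $T$.*

(ii) *If $\lambda_0\le\lambda_c(r)$, then $\varepsilon_T(\mathcal S)=T^{-\omega+o(1)}$.*

*The upper bounds hold for every $w_0>0$ and on every state space. They also hold for the estimation of $\eta_\infty(\varphi)$, for any given measurable $\varphi$ with $|\varphi|\le1$.*

The next result shows that the gain comes from self-adjointness, and cannot be obtained from the representation (1.1) alone.

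THEOREM 1.5. *For the same parameters, $\varepsilon_T(\mathcal N)=T^{-\omega/2+o(1)}$.*

When the model is held fixed, isolated eigenvalues do not affect the rate.

THEOREM 1.6. *For each $\kappa$ there are schemes $\hat\lambda_T$, of expected cost at most $T$ under* (A), *with the following property. Let a model satisfy* (A) *and* (B). *Let $r_e$ be the maximum of the essential spectrum of $Q$, or $0$ if that set is empty, and let $\lambda$ be the maximum of the support of $\nu$. If $\lambda>\lambda_c(r_e)$, then $\sqrt T(\hat\lambda_T-\lambda)$ is tight as $T\to\infty$. This applies in particular whenever $Q$ is compact and $\lambda>0$.*

**2. Polynomial filters.**

2.1. *Harmonic measure.* By the Schwarz–Christoffel formula, $F$ maps the upper half-plane conformally onto a rectangle whose corners are the images of $r,1/r,\infty,0$. Inversion in the unit circle exchanges $r$ with $1/r$ and $0$ with $\infty$. It therefore corresponds to the reflection that exchanges the two vertical sides.

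It follows that $F$ maps the upper half-disc onto a rectangle $(0,A)\times(0,B)$, with $A=F(1)$. The segment $[0,r]$ goes to the left side and the half-circle to the right side. The segments $[r,1]$ and $[-1,0]$ go to the bottom and the top.

Set $\omega_r(z)=\omega_r(\bar z)=\operatorname{Re}F(z)/A$. This function is continuous on $\overline{\mathbb D}$ and, by reflection, harmonic on $\mathbb D\setminus[0,r]$. It equals $0$ on $[0,r]$ and $1$ on the circle, and it increases strictly on $[r,1]$.

To obtain (1.3), substitute $x=r/\operatorname{dn}^2u$ in (1.2), with Jacobi functions of modulus $\sqrt{1-r^2}$. This gives $F=2u$. At the point $u_1$ corresponding to $x=1$, we have $\operatorname{dn}u_1=\sqrt r$ and $\operatorname{cn}u_1=\sqrt{r/(1+r)}$. The half-argument identity

$$\operatorname{dn}^2(u/2)=\frac{\operatorname{dn}u+\operatorname{cn}u}{1+\operatorname{cn}u}$$

then shows that $u_1/2$ corresponds to $x=\lambda_c(r)$. Notice that $r<\lambda_c(r)<\sqrt r$.

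2.2. *Filters and matching moments.*

DEFINITION 2.1. Let $S\subset[0,1]$ be compact, and let $J\subset[0,1]$ be a compact interval. A *filter of exponent* $\alpha\in(0,1)$ for $(S,J)$ is a real polynomial $p$, together with a number $\varrho\in(0,1)$, such that

$$|p|_1\le1,\qquad |p|\le\varrho\ \text{ on }S,\qquad p\ge\varrho^{1-\alpha}\ \text{ on }J.$$

LEMMA 2.2. *For every $0<\alpha<\omega=\omega_r(\lambda_0)$, there is a filter of exponent $\alpha$ for $([0,r],[\lambda_0,1])$.*

PROOF. Put $R=e^{\pi A/B}$, and choose an integer $k$ with $R^{(\omega-\alpha)k}\ge9$. The function $\cosh(k\pi F/B)$ is real on $[-1,1]$. It therefore extends by reflection to a function that is analytic on $\mathbb D$ and continuous on $\overline{\mathbb D}$. Its modulus is at most $R^k$ on $\overline{\mathbb D}$ and at most $1$ on $[0,r]$. On $[\lambda_0,1]$ it is at least $R^{\omega k}/2$.

Approximate it within $1$ on $\overline{\mathbb D}$ by a real polynomial $q$. The three bounds become $2R^k$, $2$ and $R^{\omega k}/3$. By Cauchy–Schwarz and Parseval,

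$$|q^j|_1\le(j\deg q+1)^{1/2}(2R^k)^j\le(3R^k)^j$$

for $j$ large. Take $p=q^j/(3R^k)^j$ and $\varrho=R^{-kj}$. The first two conditions are clear. On $[\lambda_0,1]$ we have $p\ge(R^{(\omega-1)k}/9)^j\ge\varrho^{1-\alpha}$. □

The dual statement provides the spectral measures for the lower bounds.

LEMMA 2.3. *Let $\omega_r(\lambda_0)<\beta<1$. There is $c>0$ such that the following holds for all small $\delta>0$, with $\lambda_1=\lambda_0+c\delta^\beta$. There are finitely supported probabilities $\mu_i$ on $[0,r]\cup\{\lambda_i\}$, $i=0,1$, with $\mu_i(\{\lambda_i\})=1/4$, $\mu_i(\{0\})\ge1/2$ and*

$$\sum_{k\ge0}(k+1)\,|\mu_1(x^k)-\mu_0(x^k)|\le\delta.$$

PROOF. For a real polynomial $P=\sum_kP_kx^k$, set

$$\|P\|=\frac14\sup_{[0,r]}|P|+\frac\delta2\sup_k\frac{|P_k|}{k+1}.$$

Suppose that $\|P\|=1$. Then $|P|\le4$ on $[0,r]$, and $|P(z)|\le2\delta^{-1}(1-|z|)^{-2}$ on $\mathbb D$.

Fix $s$ with $\omega_r(\lambda_0)/\beta<s<1$. The set $\{\omega_r=s\}$ is compact in $\mathbb D$, so $|P|\le C/\delta$ there. The maximum principle gives

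$$\log|P|\le\log4+\frac{\omega_r}{s}\log\frac C\delta\qquad\text{on }\{0<\omega_r<s\}.$$

Thus $|P|\le C\delta^{-\beta}$ on a fixed disc about $\lambda_0$. By Cauchy's estimate, $|P'|\le C\delta^{-\beta}$ on a smaller disc. If $c$ is small enough, the functional $\ell(P)=(P(\lambda_1)-P(\lambda_0))/4$ therefore satisfies $|\ell(P)|\le\|P\|$ for all $P$.

Embed the polynomials in $C([0,r])\times c_0$ by $P\mapsto(P,(P_k/(k+1))_k)$. The Hahn–Banach theorem gives a signed measure $\zeta$ on $[0,r]$ and numbers $\delta_k$ such that

$$\ell(x^k)=\zeta(x^k)+\delta_k,\qquad |\zeta|([0,r])\le\frac14,\qquad\sum_k(k+1)|\delta_k|\le\frac\delta2.$$

Let $\mu_0$ be the sum of $\zeta^+$, a mass $1/4$ at $\lambda_0$, and the mass at $0$ needed to make a probability. Define $\mu_1$ in the same way from $\zeta^-$ and $\lambda_1$. Their $k$th moments differ by $\delta_k$ for $k\ge1$.

Finally, round the points of $[0,r]$ down to a grid of mesh $h$. This changes the sum in the statement by at most $2h\sum_kk(k+1)r^{k-1}$, which is less than $\delta/2$ for small $h$. □

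**3. Particle estimates.** Condition (A) is in force throughout this section.

3.1. *Signed branching populations.* Start with one particle of sign $+1$ at $x$. Each particle makes one call and obtains $(G,X')$. It is replaced by $\xi=\lfloor|G|+U\rfloor$ particles at $X'$, where $U$ is uniform on $(0,1)$. Their sign is that of the parent multiplied by the sign of $G$.

Let $\Gamma_k(f)$ be the signed sum of $f$ over generation $k$. For a polynomial $a=\sum_ka_kx^k$, we call $\Gamma[a,f]=\sum_ka_k\Gamma_k(f)$ a *probe*.

LEMMA 3.1. *If $\deg a\le d$ and $|f|\le1$, a probe uses at most $\kappa d$ calls on average, and*

$$\mathbb E_x\Gamma[a,f]=a(Q)f(x),\qquad\mathbb E_x\Gamma[a,f]^2\le2\kappa^5(d+1)\,|a|_1^2.$$

PROOF. Since $\mathbb E(\xi\mid G,X')=|G|$, we have $\mathbb E_x\Gamma_k(f)=Q^kf(x)$. The size $N_k$ of generation $k$ has mean $Q_+^k(1)(x)\le\kappa$, which gives the cost.

Sort the ordered pairs of distinct particles of generation $k$ by the generation $j<k$ of their last common ancestor. There are on average at most $\kappa$ such ancestors. Each has $\xi(\xi-1)\le2\kappa^2$ ordered pairs of children. Given their common state, two children have independent progenies, each of mean size at most $\kappa$ in generation $k$. Hence $\mathbb E_xN_k^2\le\kappa+2k\kappa^5$. We conclude with $|\Gamma_k(f)|\le N_k$ and Minkowski's inequality. □

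3.2. *Two populations on a common root.* The next lemma estimates a scalar product whose factors are both small. The smallness is only assumed in $\mathbb L_2$, so the weight given to a root must reflect the size of the factors at that root.

LEMMA 3.2. *Suppose that at each state $x$ we can make independent draws of two types, with means $a(x)$ and $b(x)$ and second moments at most $1$. Let $0<\sigma\le1$ and $l=1+\log(1/\sigma)$. There is an unbiased estimate $W$ of $\eta_0(ab)$ that uses one root and on average at most $Cl^2$ draws. If $\eta_0(a^2)\le\sigma^2$ and $\eta_0(b^2)\le\sigma^2$, then $\mathbb EW^2\le C\sigma^2$. The constants are absolute.*

PROOF. Draw $X\sim\eta_0$, and put $u=\max(|a(X)|,|b(X)|)\le1$ and $L=\lceil\log_2\sigma^{-2}\rceil$.

For $0\le i<L$, test $i$ computes an estimate $\hat u_i$ of $u$ from fresh draws at $X$. By Chebyshev's inequality, an average of $2^{i+2}$ draws is within $2^{-i/2}$ of its mean with probability at least $3/4$. We take medians of $O(l)$ such averages. Given $X$, the event

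$$\Omega=\{|\hat u_i-u|\le2^{-i/2}\text{ for all }i<L\}$$

then has probability at least $1-\sigma^4$. Let $K$ be the first $i$ with $\hat u_i>2\cdot2^{-i/2}$, and let $K=L$ if there is none.

Choose an independent level $I$ with probabilities $\pi_i=2^{-i-1}$ for $i<L$ and $\pi_L=2^{-L}$. Let $\bar a$ and $\bar b$ be averages of $2^I$ fresh draws of each type, and set

$$W=\mathbf 1_{K=I}\;\bar a\,\bar b/\pi_I.$$

Only the tests with $i\le I$ need to be carried out. The number of draws is determined by $I$, and its mean is at most $\sum_i\pi_i\,Cl2^i\le Cl^2$. Moreover,

$$\mathbb E(W\mid X)=\sum_i\mathbb P(K=i\mid X)\,a(X)b(X)=a(X)b(X),$$

$$\mathbb EW^2\le2\,\mathbb E\big[2^K(u^2+2^{-K})^2\big].$$

On $\Omega$ we have $2^Ku^2\le18$, because either $K=0$ or test $K-1$ did not exceed its threshold. We also have $2^{-K}\le u^2+\sigma^2$, because either $K=L$ or test $K$ exceeded its threshold. The bracket is therefore at most $19(2u^2+\sigma^2)$ on $\Omega$. Off $\Omega$ it is at most $4\cdot2^L\le8\sigma^{-2}$. Since $\mathbb Eu^2\le2\sigma^2$, we obtain $\mathbb EW^2\le206\,\sigma^2$. □

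3.3. *A telescoping expansion.*

PROPOSITION 3.3. *Fix a filter $(p,\varrho)$ of exponent $\alpha$ for $(S,J)$, and a function $|\varphi|\le1$. For each $T\ge2$ there is a scheme, depending only on $p,\varrho,\alpha,J,\kappa,\varphi$ and $T$, whose expected cost is at most $T$ under* (A) *and which has the following property.*

*Suppose that* (B) *holds, that $\nu$ and $\nu_\varphi$ are carried by $S\cup\{\lambda\}$ with $\lambda\in J$, and that $\nu(\{\lambda\})\ge w_0$. For every $\theta>0$ and all $T\ge T_0$, with probability at least $1-\theta$, the scheme estimates $\lambda$ and $\eta_0(\Pi\varphi)/\eta_0(\Pi1)$ within*

$$C\big(T^{-1/2}+T^{-\alpha}\log^8T\big).$$

*Here $C$ and $T_0$ depend only on the filter, $J$, $\kappa$, $w_0$ and $\theta$.*

PROOF. Put $w=\nu(\{\lambda\})$ and $n=\lceil\log T/(2\log(1/\varrho))\rceil$, so that $\varrho T^{-1/2}\le\varrho^n\le T^{-1/2}$. Empty averages and ratios with zero denominator are read as $0$.

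*Step 1: a first estimate.* For $j=0,1$, formula (1.1) gives

$$|\eta_0(Q^jp(Q)^n1)-w\lambda^jp(\lambda)^n|\le\varrho^n,\qquad wp(\lambda)^n\ge cT^{-(1-\alpha)/2}.$$

Estimate $\eta_0(Q^jp(Q)^n1)$ by the average of $\lfloor cT/n\rfloor$ probes $\Gamma[x^jp^n,1]$ with independent roots. By Lemma 3.1, the expected cost is at most $T/2$ for a suitable $c$, and the variances are at most $Cn^2/T$. With probability at least $1-C/n^2$, both sampling errors are thus at most $n^2T^{-1/2}$.

Let $t$ be the point of $J$ closest to the ratio of the two averages. On this event, and for large $T$,

$$|t-\lambda|\le e_T:=n^3T^{-\alpha/2}.\tag{3.1}$$

This step uses only (A) and (1.1). We now condition on it and use fresh simulations. The error estimates below assume (3.1), while the cost estimates hold for every $t\in J$.

*Step 2: the expansion.* Put $s=p'(t)/p(t)$, which is bounded on $J$, and define

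$$P_k(x)=\Big(\frac{p(x)}{p(t)}\Big)^{2k}\big(1-2ks(x-t)\big).$$

Then $P_0=1$, $P_k(t)=1$ and $P_k'(t)=0$. On $S$ we have $|P_n|\le Cn\varrho^{2\alpha n}\le CnT^{-\alpha}$. For $f\in\{1,Q1,\varphi\}$, the spectral theorem therefore gives

$$|\eta_0(P_n(Q)f)-P_n(\lambda)\,\eta_0(\Pi f)|\le CnT^{-\alpha}.\tag{3.2}$$

Since $\log p$ is Lipschitz on $J$ and $ne_T\to0$, for large $T$ we also have

$$P_n(\lambda)\ge1/2,\qquad p(\lambda)^k\le2p(t)^k\quad(k\le n).\tag{3.3}$$

The polynomial

$$\Big(\frac{p(x)}{p(t)}\Big)^2\big(1-2(k+1)s(x-t)\big)-\big(1-2ks(x-t)\big)$$

has a double zero at $t$. Write it as $(x-t)^2v_k(x)$. The degree of $v_k$ is bounded, and $|v_k|_1\le C(k+1)$ uniformly in $t\in J$. With $a_k=p^k(x-t)/2$, we have $|a_k|_1\le1$ and

$$P_{k+1}-P_k=4p(t)^{-2k}a_k^2v_k.$$

Self-adjointness now gives the expansion

$$\eta_0(P_n(Q)f)=\eta_0(f)+\sum_{k<n}\frac4{p(t)^{2k}}\;\eta_0\big([a_k(Q)1]\,[(a_kv_k)(Q)f]\big).\tag{3.4}$$

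The double zero has been shared between the two factors, so both nearly vanish on the leading eigenspace. Indeed, by (3.1) and (3.3),

$$\sup_{S\cup\{\lambda\}}|a_k|\le\sigma_k:=\min\big(1,\ \varrho^k+e_T\,p(t)^k\big).$$

The two factors in the $k$th term of (3.4) thus have $\mathbb L_2(\eta_0)$-norms at most $\sigma_k$ and $C(k+1)\sigma_k$.

*Step 3: simulation of the terms.* Each factor is the mean of a probe of degree at most $C(k+1)$. For $f=Q1$, the second probe is $\Gamma[xa_kv_k,1]$. Divide the first probe by $C(k+1)^{1/2}$ and the second by $C(k+1)^{3/2}$. By Lemma 3.1, we may then apply Lemma 3.2 with $\sigma=\sigma_k$, and $l\le C(k+1)$ because $\sigma_k\ge\varrho^k$.

After undoing the normalization, we have an unbiased estimate of the $k$th scalar product. Its second moment is at most $C(k+1)^4\sigma_k^2$, and its expected cost is at most $C(k+1)^3$. Average $\lfloor cT/(k+1)^5\rfloor$ independent copies of it, and estimate $\eta_0(f)$ by $\lfloor cT\rfloor$ probes of degree at most one. For small $c$, the expected cost for the three functions $f$ together is at most $T/2$.

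Since $p(t)\ge\varrho^{1-\alpha}$, the variance of the resulting estimate of (3.4) is, for large $T$, at most

$$\frac CT\Big(1+\sum_{k<n}(k+1)^9\frac{\sigma_k^2}{p(t)^{4k}}\Big)\le\frac CT\Big(1+\sum_{k<n}(k+1)^9\big(\varrho^{2k(2\alpha-1)}+e_T^2\,\varrho^{-2k(1-\alpha)}\big)\Big).$$

The first part of the last sum is bounded if $\alpha>1/2$, and is at most $Cn^{10}T^{1-2\alpha}$ otherwise. The second part is at most $Cn^{16}T^{1-2\alpha}$. The variance is therefore at most $C(T^{-1}+n^{16}T^{-2\alpha})$.

By (3.2) and Chebyshev's inequality, the three numbers $P_n(\lambda)\eta_0(\Pi f)$ are estimated within $C(T^{-1/2}+n^8T^{-\alpha})$, with probability at least $1-\theta/2$. For $f=1$ this number is $P_n(\lambda)w\ge w_0/2$, and for $f=Q1$ it is $\lambda P_n(\lambda)w$. The scheme returns the estimates for $Q1$ and $\varphi$, each divided by the estimate for $1$. □

Lemma 2.2 and Proposition 3.3 prove the upper bounds of Theorem 1.4. In case (i) we choose $\alpha\in(1/2,\omega)$, and in case (ii) we let $\alpha$ approach $\omega$. The estimate (3.1) alone proves the upper bound of Theorem 1.5.

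3.4. *Unknown spectra.* We select a filter from a countable list, by a device that goes back to Cover [6].

PROOF OF THEOREM 1.6. List all tuples $(p,\varrho,\alpha,J,w)$ with rational data such that $0<\varrho<1$, $1/2<\alpha<1$, $0<w\le1$, $|p|_1\le1$, and $p\ge\varrho^{1-\alpha}$ on the compact interval $J\subset(0,1]$.

For the $i$th tuple, put $S=\{x\in[0,\min J]:|p(x)|\le\varrho\}$. Let $\mathcal P_i$ be the set of probabilities consisting of one atom in $J$, of mass at least $w$, and of a measure on $S$. This set is weakly compact. Its moment sequences therefore form a compact set for the distance $\sum_k2^{-k}|m_k-m_k'|$.

We first check that $\nu$ lies in some $\mathcal P_i$. Choose $r>r_e$ and $\lambda_0<1$ with $\lambda_c(r)<\lambda_0<\lambda$. Lemma 2.2 gives a filter $(p_0,\varrho_0)$ of exponent $\alpha_0>1/2$ for $([0,r],[\lambda_0,1])$. The support of $\nu$ has only finitely many points $x_1,\ldots,x_j$ in $(r,\lambda)$. Consider

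$$p=2^{-j-1}\,p_0^N\prod_{i\le j}(x-x_i),\qquad\varrho=\varrho_0^N.$$

Then $|p|_1\le1/2$, and $|p|\le\varrho/2$ on the support of $\nu$ with $\lambda$ removed. Fix a rational $\alpha\in(1/2,\alpha_0)$. For large $N$ we have $p(\lambda)>\varrho^{1-\alpha}$. A small rational perturbation of $(p,\varrho)$, a short interval $J$ containing $\lambda$ and a small $w$ give the required tuple. Let $i_*$ be the first index with $\nu\in\mathcal P_{i_*}$.

Use half the budget to estimate $\nu(x^k)$ for $k\le\lceil\log_2T\rceil$, by averaging $\Gamma_k(1)$ over independent populations. Estimate the later moments by $0$. By Lemma 3.1, the expected distance to the true moment sequence is at most $C\sqrt{(\log T)/T}$.

Select the first $\mathcal P_i$ within distance $T^{-1/4}$ of the estimate, and return $0$ if there is none. Each of the finitely many sets $\mathcal P_i$ with $i<i_*$ is at positive distance from $\nu$. Hence $i_*$ is selected with probability tending to one. Run the scheme of Proposition 3.3 for the selected tuple, with $\varphi=1$ and the other half of the budget. Since $\alpha>1/2$, the theorem follows. □

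**4. Lower bounds.** We use the following reduction. Take a scheme as in Definition 1.3 and stop it after $10T$ vertices. By Markov's inequality, it still succeeds with probability at least $4/5$. Suppose that, under two models, the laws of its observations are within total variation distance $0.55$. The two success events cannot then be disjoint, so $2\varepsilon$ is at least the difference between the two eigenvalues.

For example, take a single state and weights $\pm1$ of mean $\lambda_0$ or $\lambda_0+cT^{-1/2}$. Both models lie in $\mathcal S$, and Pinsker's inequality gives $\varepsilon_T(\mathcal S)\ge cT^{-1/2}$. This completes the proof of Theorem 1.4(i). Here and below, unused states of $\mathbb R$ are given the weight $0$.

4.1. *Gaussian fields on adaptive forests.* Let $\mu$ be a probability with finite support $\{x_1,\ldots,x_d\}\subset[0,1)$. Put $\Lambda=\operatorname{diag}(x_i)$ and $e=(\mu(\{x_i\})^{1/2})_{i\le d}$. Give each root of a forest a standard Gaussian state in $\mathbb R^d$. Give a child of a vertex in state $Z$ the state

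$$Z'=\Lambda Z+(I-\Lambda^2)^{1/2}\xi,\tag{4.1}$$

where $\xi$ is a fresh standard Gaussian vector.

Set $Y_v=\langle e,Z_v\rangle$. On a fixed forest, $Y$ is a centered Gaussian vector. Two vertices at distance $k$ in the same tree have covariance $\mu(x^k)$, and different trees are independent.

LEMMA 4.1. *Let $\mu_0,\mu_1$ be two such measures with $\mu_i(\{0\})\ge1/2$, and put $\delta_k=\mu_1(x^k)-\mu_0(x^k)$. Grow a forest with $T$ vertices by any rule that depends on the values of $Y$ seen so far and on independent randomization. The two laws of the observations are within total variation distance*

$$2T\sum_{k\ge0}(k+1)|\delta_k|.$$

PROOF. Condition on the randomization, and number the vertices in order of creation. The forest on $\{1,\ldots,t\}$ is then a function of $Y_1,\ldots,Y_{t-1}$.

Let $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$. For $y\in\mathbb R^T$, let $\Sigma=\Sigma_\theta(y)$ be the covariance matrix associated with $\mu_\theta$ on the forest produced by $y$. Each atom contributes a nonnegative matrix to $\Sigma$, and the atom at $0$ contributes a multiple of the identity. Thus $\Sigma\ge I/2$.

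On the event that the rule produces a given forest, $Y$ coincides with the field generated on that fixed forest from the same noise. The density $p_\theta(y)$ of $Y$ is therefore the centered Gaussian density with covariance $\Sigma_\theta(y)$, evaluated at $y$. With $H=\Sigma_1-\Sigma_0$,

$$\partial_\theta\log p_\theta=\tfrac12\big(Y^\top\Sigma^{-1}H\Sigma^{-1}Y-\operatorname{tr}(\Sigma^{-1}H)\big).\tag{4.2}$$

We expand $H$ over coalescence points. Let $\chi_{v,i}\in\{0,1\}^T$ be the indicator of the descendants of $v$ exactly $i$ generations below it, where $i=0$ gives $v$ itself. Put $c_{v,k}=\delta_k$ if $v$ is a root, and $c_{v,k}=\delta_k-\delta_{k+2}$ otherwise. Then

$$H=\sum_v\sum_{i,j\ge0}c_{v,i+j}\;\chi_{v,i}\chi_{v,j}^\top.\tag{4.3}$$

Indeed, for two vertices at distance $k$, the successive common ancestors contribute $\delta_k-\delta_{k+2}$, $\delta_{k+2}-\delta_{k+4}$, and so on up to the root. These terms sum to $\delta_k$. A vertex has at most one ancestor $i$ generations back, so we also have

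$$\sum_v|\chi_{v,i}|^2\le T\qquad\text{for each }i.\tag{4.4}$$

Now fix $v\in\{1,\ldots,T\}$ and $i$, and write $\chi=\chi_{v,i}$. Let $\Sigma=LL^\top$ be the Cholesky factorization. The first $t$ rows of $L^{-1}$ and the first $t$ entries of $\chi$ depend only on the forest on $\{1,\ldots,t\}$. Hence $h=L^{-1}\chi$ is a bounded predictable sequence.

The same factorization writes $p_\theta$ as a product of conditional Gaussian densities. It shows that the $t$th entry of $L^{-1}Y$ is standard Gaussian given $Y_1,\ldots,Y_{t-1}$. So $\chi^\top\Sigma^{-1}Y=\sum_th_t(L^{-1}Y)_t$ is a sum of martingale differences, and

$$\mathbb E_\theta(\chi^\top\Sigma^{-1}Y)^2=\mathbb E_\theta|h|^2=\mathbb E_\theta(\chi^\top\Sigma^{-1}\chi)\le2\,\mathbb E_\theta|\chi|^2.$$

Together with (4.4), this gives, for each pair $(i,j)$,

$$\sum_v\mathbb E_\theta\big|(\chi_{v,i}^\top\Sigma^{-1}Y)(\chi_{v,j}^\top\Sigma^{-1}Y)\big|\le2T.$$

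From $\Sigma^{-1}\le2I$ and (4.4) we likewise get $\sum_v|\chi_{v,j}^\top\Sigma^{-1}\chi_{v,i}|\le2T$. Substituting (4.3) in (4.2), we find

$$\mathbb E_\theta|\partial_\theta\log p_\theta|\le2T\sum_{i,j}\big(|\delta_{i+j}|+|\delta_{i+j+2}|\big)\le4T\sum_k(k+1)|\delta_k|.$$

The total variation distance is at most half the integral of the left side over $\theta\in[0,1]$. □

4.2. *Folded oscillators.* We now prove the lower bound of Theorem 1.4(ii). Fix $\beta\in(\omega,1)$, and take $\mu_0,\mu_1$ from Lemma 2.3 with $\delta=1/(40T)$. Since $\lambda_0\le\lambda_c(r)<\sqrt r$, we have $\lambda_i^3\le r$ for large $T$.

Let $\mu$ be one of these two measures, and let $\lambda$ be its largest atom. Take as state space the half-space $\{z:\langle e,z\rangle>0\}$, and let $\eta_0$ be the standard Gaussian law conditioned on it. A call at $z$ draws $Z'$ from (4.1) and returns

$$G=\operatorname{sign}\langle e,Z'\rangle,\qquad X'=GZ'.$$

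Condition (A) holds because $|G|=1$.

Extending functions oddly identifies $Q$ with the transition operator of (4.1) on the odd functions of the Gaussian $\mathbb L_2$ space. This operator is diagonal in the Hermite basis. Its eigenvalues are the products $\prod_ix_i^{k_i}$ with $\sum_ik_i$ odd. Apart from the simple eigenvalue $\lambda$, they all lie in $[0,r]$.

The eigenfunction at $\lambda$ is the corresponding coordinate $Z_\lambda$. The constant function extends to $\operatorname{sign}\langle e,\cdot\rangle$, so that

$$\nu(\{\lambda\})=\big(\mathbb E[Z_\lambda\operatorname{sign}\langle e,Z\rangle]\big)^2=\frac2\pi\,\mu(\{\lambda\})=\frac1{2\pi}>\frac17.$$

All the spectral requirements of $\mathcal S$ are thus met.

This model can be realized from the field of Section 4.1. Give $v$ the state $\operatorname{sign}(Y_v)Z_v$, and give the edge from $u$ to its child $v$ the weight $\operatorname{sign}(Y_uY_v)$. Lemma 4.1 therefore applies to any scheme that looks only at the weights. After $10T$ vertices, the two laws are within distance $20T\delta=1/2$.

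It remains to treat schemes that look at the states. Let $\iota$ be a Borel bijection from the half-space onto $[0,1)$, let $D$ be a large integer, and fix $s_0,\ldots,s_{D-1}\in[0,1)$. Attach a fresh uniform index $j\in\{0,\ldots,D-1\}$ to every new state $z$, and encode the pair as the real number

$$j+\big((\iota(z)+s_j)\bmod1\big).$$

The new operator is unitarily equivalent to the tensor product of $Q$ with the averaging projection in $j$. The measure $\nu$ is unchanged, so the model belongs to $\mathcal S$ for every choice of the $s_j$.

Now choose the $s_j$ independent and uniform. Until an index is repeated, the encoded states are independent and uniform on $[0,D)$, and they are independent of the Gaussian variables. A repetition among $10T$ vertices has probability at most $(10T)^2/D$, which we make less than $1/100$. Up to this error, the scheme behaves like one that looks only at the weights and generates the encoded states by its own randomization.

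The two laws of the observations, averaged over the $s_j$, are therefore within distance $0.52$. Averaging preserves the success probability $4/5$. We conclude that

$$\varepsilon_T(\mathcal S)\ge(\lambda_1-\lambda_0)/2\ge cT^{-\beta}.$$

Letting $\beta$ decrease to $\omega$ completes the proof of Theorem 1.4. □

4.3. *Models without self-adjointness.* Fix $\beta\in(\omega,1)$, and take $\mu_0,\mu_1$ from Lemma 2.3, now with $\delta=c'T^{-1/2}$. For either measure, write

$$m_k=\mu(x^k),\qquad m(z)=\sum_{k\ge0}m_kz^k,\qquad b(z)=1-\frac1{m(z)}=\sum_{k\ge1}b_kz^k.$$

Kaluza's theorem [13] states that $b_k\ge0$ whenever $m_0=1$, $m_k>0$ and $m_k^2\le m_{k-1}m_{k+1}$. Here the last condition follows from the Cauchy–Schwarz inequality. Since $m(1)\le1/(1-\lambda)$, we have $\sum_kb_k\le\lambda<1$.

Let the states be finite sequences of signs, coded by real numbers in a fixed way, and start from $y_0=1$. A call at $(y_0,\ldots,y_{n-1})$ appends a sign $y_n$ of mean $\sum_{k=1}^nb_ky_{n-k}$, and returns the weight $y_{n-1}y_n$.

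Then $\gamma_n(1)=\mathbb Ey_n$. This sequence satisfies the same renewal equation as $m_n$, so $\gamma_n(1)=m_n$. Both models therefore belong to $\mathcal N$.

Use primes for the second model, and extend $|\cdot|_1$ to power series. The identity $b-b'=(m-m')(1-b)(1-b')$ gives $|b-b'|_1\le4\delta$. At every state, the relative entropy between the two laws of a call is thus at most $16\delta^2/(1-\lambda_1^2)$.

By the chain rule and Pinsker's inequality, the two laws of $10T$ adaptive calls are within distance $1/2$ if $c'$ is small. Hence $\varepsilon_T(\mathcal N)\ge cT^{-\beta/2}$, which completes the proof of Theorem 1.5. □

**5. Consequences.**

- *The threshold in terms of energies.* Put $\lambda_0=e^{-\tau\Delta}$ and $r=e^{-\tau(\Delta+g)}$ in Theorem 1.4. Since $\lambda_c(r)<\sqrt r$, the Monte Carlo rate is attained in $\mathcal S$ for every $\tau$ when $g\ge\Delta$. The substitution $x=e^{-\tau y}$ in (1.2) gives
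$$\lim_{\tau\to0}\omega=\frac2\pi\int_\Delta^{\Delta+g}\frac{dy}{\sqrt{(\Delta+g)^2-y^2}}=\frac2\pi\arccos\frac{\Delta}{\Delta+g},$$
which equals $1/2$ at $g=(\sqrt2-1)\Delta$. For $g=\Delta/2$ and small $\tau$, the usual balance gives a cost $\varepsilon^{-6}$. The optimal cost in $\mathcal N$ is about $\varepsilon^{-3.74}$, and the optimal cost in $\mathcal S$ is of order $\varepsilon^{-2}$.

- *Fermions.* Consider finitely many fermions on a torus, with a bounded symmetric potential $V\ge0$. Let $\chi$ be an antisymmetric function equal to $\pm1$ almost everywhere. Take unordered configurations as states, with the uniform initial law, Brownian moves $x\to y$ of duration $\tau$, and weights
$$G=\chi(x)\chi(y)\,e^{-\tau(V(x)+V(y))/2}.$$
Then $Q$ is unitarily equivalent to $e^{-\tau V/2}e^{\tau\nabla^2/2}e^{-\tau V/2}$ on antisymmetric functions, which is compact and nonnegative. If $\chi$ is not orthogonal to the top eigenspace, Theorem 1.6 estimates the top eigenvalue at rate $T^{-1/2}$, with no nodal constraint. The constant depends on the system. Nothing is claimed about its growth with the number of fermions, so there is no conflict with [18].

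- *Relaxation rates.* Let $P$ be a Markov kernel that is reversible with respect to $\eta_0$ and has nonnegative spectrum. Let $\chi$ be a centered function with values $\pm1$. With $G=\chi(x)\chi(y)$, the measure $\nu$ is the spectral measure of $\chi$ under $P$. Suppose that it consists of an atom at $\lambda>\lambda_c(r)$ and a measure on $[0,r]$. Proposition 3.3 then estimates $\lambda$, the decay factor of the autocorrelation of $\chi$, at the Monte Carlo rate.

- *Scope of the lower bounds.* Theorem 1.5 limits every guarantee that rests only on (A) and (1.1). This includes Lanczos-type processing of estimated normalizing constants when it is analyzed only through variance bounds such as Lemma 3.1, or those of [5] for mean-field models. Theorem 1.4 shows that, in the worst case over $\mathcal S$, no other genealogy, selection rule or annihilation rule improves on the exponent of (3.4). Neither theorem applies to methods that evaluate transition densities, couple the noise of different walkers, or resample paths between fixed endpoints as in [7].
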